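# A Minimax Lower Bound for Density Estimation in Moving Averages of Growing Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The marginal density of an invertible moving average of fixed order can be estimated at rate $n^{-1/2}$ by a long residual bootstrap, whereas the standard kernel estimator has rate $n^{-2/5}$. We ask how large the order $p$ may be. The error density is unknown, with one bounded derivative and four moments. A margin $\mu\in[1/\log n,\,1/10]$ keeps the model away from noninvertibility and from independence. We prove that for $p\ge\sqrt n$ every estimator has worst-case error at least $n^{-4\mu^2}\min(p/n,\,n^{-2/5})$, up to logarithms, even at a single point. A version of the bootstrap estimator and the standard kernel estimator together match this bound, apart from logarithms and the factor $n^{-4\mu^2}$. For $\mu=1/\log n$, the minimax rate is $\min(n^{-1/2}+p/n,\,n^{-2/5})$ up to logarithms, for every $p$.

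**Keywords:** Minimax lower bound; moving-average process; growing order; residual bootstrap; nonparametric density estimation.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are observed from a stationary time series with marginal density $h$. Without a model for the dependence, one usually estimates $h$ by

$$\tilde h_n(x)=\frac1n\sum_{t=1}^nK_b(x-X_t),\qquad K_b(x)=b^{-1}K(x/b).\tag{1}$$

Throughout, $K$ is the standard normal density. If $h$ has two derivatives, (1) attains the pointwise rate $n^{-2/5}$.

A moving average model allows a better rate. Saavedra & Cao (1999) found a root-$n$ consistent convolution estimator for MA(1). Schick & Wefelmeyer (2007) (SW below) treated a fixed invertible linear process by fitting autoregressions of increasing order. With least squares fits, their conditions keep that order below $n^{1/4}$. Chang & Politis (2011) (CP below) replaced the convolution by a kernel estimator applied to a very long bootstrap series, for MA($p$) with $p$ fixed. Truquet (2019) obtained the root-$n$ rate in a broad class of models whose dynamics have finitely many parameters.

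The simulations in CP suggest that the gain over (1) increases with the complexity of the dependence. This raises the question of how far the order can grow. Fitting $p$ coefficients introduces a bias of order $p/n$, as Portnoy (1986) and Mammen (1996) found for regression residuals. Such a bias need not be a real obstacle, since it can be removed for sufficiently smooth functionals (Koltchinskii & Zhilova (2021)). We know of no earlier lower bound that says whether it can be removed here.

We show that, apart from logarithms and a factor $n^{-4\mu^2}$ depending on the invertibility margin $\mu$, no estimator can remove it until it reaches $n^{-2/5}$. As the margin becomes small, two critical orders appear. The root-$n$ rate ends at $p=n^{1/2}$, and all polynomial advantage over (1) ends at $p=n^{3/5}$. The example responsible is a small perturbation of a Gaussian MA(1) process.

The construction uses random signs, as in the lower bounds of Bickel & Ritov (1988) and Birgé & Massart (1995) for integral functionals. The device of hiding an oscillation along an unknown linear combination of Gaussian variables also occurs in Bruna et al. (2021). Here, however, the same observations serve as responses and as regressors, and both hypotheses are high-dimensional mixtures. We compare them by a contour shift, one time point at a time.

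Section 2 gives the lower and upper bounds, Section 3 treats processes of infinite order, and Section 4 concludes. The conditions and standard tools are collected in Appendix A, and the proofs in Appendix B.

## 2 MA(p) Density Estimation

Consider

$$X_t=A(B)\varepsilon_t,\qquad A(z)=1+\sum_{j=1}^pa_jz^j,\qquad \varepsilon_t\text{ iid with density }f,\tag{2}$$

where $B$ is the backshift operator. Let $\mathcal M(p,\mu)$ be the set of pairs $(A,f)$ satisfying conditions (I), (C) and (F) of Section 5.1. These are uniform versions of the conditions with the same names in SW. They require that $\mu\le|A|\le1/\mu$ on the unit disk, that $|a_j|\ge\mu$ for some $j\ge1$, and that $f$ have mean zero, four moments and a suitably bounded derivative. We always assume

$$1/\log n\le\mu\le1/10.\tag{3}$$

Estimators may be randomized and may depend on $p$ and $\mu$.

### 2.1 A perturbed MA(1) process

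Start from the Gaussian MA(1) process with coefficient $a=1-2\mu$, and perturb it in two ways.

First, multiply the error density by

$$1+2\delta\sum_{k=1}^m\theta_k(\cos\omega_kx+\cos a\omega_kx),$$

where the $\theta_k$ are random signs and the frequencies $\omega_k$ are near a large number $T$. The derivative stays bounded if $m\delta^2$ is slightly below $T^{-2}$. The characteristic function of $\varepsilon_t+a\varepsilon_{t-1}$ pairs $\omega_k$ with $a\omega_k$, so each sign is squared. As a result $h(0)$ increases by about $m\delta^2$.

Second, add about $p$ random coefficients, each slightly smaller than $n^{-1/2}$. These are too small to estimate, and they leave every residual uncertain by about $(p/n)^{1/2}$. If $T$ is slightly above $(n/p)^{1/2}$, this uncertainty hides the oscillations in $f$. We concentrate the new coefficients at spectral frequencies where $1+az$ is small. They then blur the residuals much more than the observations, and the change in $h(0)$ survives.

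Our main result makes this precise.

**Theorem 2.1.** *For all sufficiently large $n$, all $p\ge\sqrt n$, all $\mu$ satisfying (3), and every estimator $\hat h$,*

$$\sup_{\mathcal M(p,\mu)}P\left(|\hat h(0)-h(0)|\ge\frac{n^{-4\mu^2}}{(\log n)^{19}}\min\Big(\frac pn,\,n^{-2/5}\Big)\right)\ge\frac13.$$

*For every $p\ge1$, the same inequality holds with the threshold $n^{-1/2}/100$.*

For example, take $\mu=1/10$. Then no estimator is uniformly root-$n$ consistent once $p\ge n^{0.55}$. The processes that defeat it are perturbations of the Gaussian model $X_t=\varepsilon_t+0.8\varepsilon_{t-1}$, one of those simulated in CP.

### 2.2 Upper bounds

We use the bootstrap of CP with three changes that simplify the analysis for large $p$. The sample is split, the coefficients are estimated by moments, and the residuals are centered rather than weighted.

Let $n'=\lfloor n/4\rfloor$ and

$$\hat S(\lambda)=\frac1{n'}\sum_{t=p+1}^{p+n'}\sum_{|k|\le p}X_tX_{t+k}\cos k\lambda .$$

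If $\hat S>0$, take its Fejér–Riesz factorization $\hat S(\lambda)=\hat s^2|\hat A(e^{i\lambda})|^2$. Here $\hat A$ is a real polynomial of degree at most $p$, with $\hat A(0)=1$ and no zeros in the closed unit disk. Otherwise put $\hat A=1$.

Let $\hat R$ be the power series of $1/\hat A$ truncated at degree $n'$. Form the residuals $U_t=\hat R(B)X_t$ for $n-n'<t\le n$. Let $\hat f_n$ be the kernel estimator with bandwidth $n^{-1/4}$ based on the centered residuals $U_t-\bar U$.

Finally, draw $\varepsilon_t^*$ iid from $\hat f_n$, put $X_t^*=\hat A(B)\varepsilon_t^*$, and set

$$\hat h_n^*(x)=\frac1N\sum_{t=1}^NK_{d_N}(x-X_t^*),\qquad d_N=N^{-1/5},\quad N\ge n^{5/2}.$$

**Theorem 2.2.** *For every $\eta>0$ there is a constant $C$ such that, for all sufficiently large $n$, all $\mu$ satisfying (3), and every model in $\mathcal M(p,\mu)$, each of the following holds with probability at least $1-\eta$.*

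*(a) If $p\le n^{3/5}$, then $\|\hat h_n^*-h\|_\infty\le C\mu^{-C}(n^{-1/2}+p/n)$.*

*(b) For any $p$, the estimator (1) with $b=(\log n/n)^{1/5}$ satisfies $\|\tilde h_n-h\|_\infty\le C\mu^{-C}(\log n/n)^{2/5}$.*

Define the minimax error as the infimum of those $\epsilon$ for which some estimator has $P(\|\hat h-h\|_\infty>\epsilon)\le1/4$ throughout $\mathcal M(p,\mu)$. When $\mu=1/\log n$ we have $n^{-4\mu^2}\to1$, so the two theorems give the following.

**Corollary 2.3.** *For $\mu=1/\log n$, and uniformly in $p\ge1$, the minimax error equals*

$$\min\big(n^{-1/2}+p/n,\ n^{-2/5}\big)$$

*up to powers of $\log n$. For fixed $\mu\le1/10$, the root-$n$ rate is attained uniformly if $p=O(\sqrt n)$. It is unattainable if $p\ge n^\gamma$ with $\gamma>1/2+4\mu^2$.*

| Order | Minimax error | Attained by |
|---|---|---|
| $p\le n^{1/2}$ | $n^{-1/2}$ | bootstrap |
| $n^{1/2}\le p\le n^{3/5}$ | $p/n$ | bootstrap |
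| $p\ge n^{3/5}$ | $n^{-2/5}$ | standard kernel estimator |

Table 1: Rates for $\mu=1/\log n$, up to logarithms.

## 3 Application: Linear Processes of Infinite Order

Now let $A$ in (2) be a power series, and write $1/A(z)=1-\sum_{j\ge1}\varrho_jz^j$. SW obtain root-$n$ consistency for a fixed process whose autoregression coefficients $\varrho_j$ decay fast enough. Our construction shows that a uniform result must require some such decay, whatever estimator is used.

**Theorem 3.1.** *Fix $0<\alpha<1$ and $0<\mu\le1/10$. There is a constant $C_0$ with the following property. Let $\mathcal L$ be the class of causal ARMA models satisfying (I), (C), (F) and $|\varrho_j|\le C_0j^{-\alpha}$ for all $j$. For all sufficiently large $n$ and every estimator $\hat h$,*

$$\sup_{\mathcal L}P\Big(|\hat h(0)-h(0)|\ge(\log n)^{-19}\,n^{-4\mu^2-\max\{2/5,\ 1-1/(2\alpha)\}}\Big)\ge\frac13 .$$

Thus, for every $\alpha<1$, the uniform root-$n$ rate is impossible when the margin is small enough. For $\alpha\le5/6$, no estimator improves the exponent $2/5$ by more than $4\mu^2$.

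## 4 Conclusions

With margin $1/\log n$ and under (F), the better of the bootstrap estimator and the standard kernel estimator is minimax at every order, up to logarithms. Bias correction, better coefficient estimates and longer resamples cannot improve the exponent.

Two limitations remain. For a fixed margin, our bounds differ by the factor $n^{4\mu^2}$, and we have not determined the exact exponent. Also, the lower bounds concern uniform performance: the hard processes change with $n$, so there is no conflict with root-$n$ consistency at each fixed process.

## 5 Appendix A: Technical conditions

### 5.1 Conditions on the model

Fix a constant $L\ge4$.

**(I)** $\mu\le|A(z)|\le1/\mu$ for $|z|\le1$.

**(C)** $|a_j|\ge\mu$ for some $j\ge1$. We denote one such index by $j_*$ and its coefficient by $a_*$.

**(F)** $f$ is absolutely continuous with mean zero, and each of $\int x^4f$, $\ \sup(1+|x|)|f'|$ and $\int(1+|x|)|f'|$ is at most $L$.

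The standard normal density satisfies (F) with strict inequalities. Under (F), both $f(x)$ and $|x|f(x)$ are bounded, and the variance $s^2$ is bounded above and away from zero. By Plancherel's theorem and integration by parts, the characteristic function $\phi$ of $f$ satisfies

$$\int(1+u^2)|\phi|^2+\int|\phi|+\sup|u\phi(u)|+\sup|u\phi'(u)|\le C.\tag{4}$$

### 5.2 Notation and standard tools

We identify a sequence $v$ with the series $\sum v_jz^j$. We write $|v|$ for its Euclidean norm and $\|v\|$ for its supremum on the unit circle. Thus $|v|\le\|v\|$ and $|uv|\le|u|\,\|v\|$. The Frobenius norm of a matrix is $\|\cdot\|_F$.

**(T1)** (Brascamp & Lieb (1976); Ledoux (2001).) Suppose a probability density on a convex set is proportional to $e^{-V}$, with $\nabla^2V\succeq\lambda I$. Then $\operatorname{Var}F\le\lambda^{-1}E|\nabla F|^2$. If $F$ is 1-Lipschitz, then $P(|F-EF|\ge x)\le2e^{-\lambda x^2/2}$.

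**(T2)** (Salem–Zygmund; see Kahane (1985).) Let $g_i$ be independent standard normal variables or random signs, and let $P_i$ be polynomials of degree at most $n$. With probability at least $1-1/n$, $\ \|\sum g_iP_i\|\le C(\log n\sum\|P_i\|^2)^{1/2}$.

**(T3)** (Zygmund (2002).) A trigonometric polynomial of degree $k\ge1$ satisfies $\|P\|_\infty\le Ck^{1/4}\|P\|_4$. Deleting its frequencies outside an interval multiplies its supremum norm by at most $C\log(k+1)$. An algebraic polynomial of degree $k$ satisfies $|P'(z)|\le k\|P\||z|^{k-1}$ for $|z|\ge1$. The projection $P_+$ onto positive frequencies is bounded on $L^4$ of the circle.

**(T4)** (Efron–Stein.) If $F$ is a function of independent variables and $F_v$ does not depend on the $v$-th of them, then $\operatorname{Var}F\le\sum_vE|F-F_v|^2$.

**(T5)** (Burkholder; Freedman (1975).) Martingale differences satisfy $(E|\sum\xi_t|^4)^{1/2}\le C\sum(E|\xi_t|^4)^{1/2}$. If they are real and bounded by $\beta$, and their conditional variances sum to at most $v$, then $P(|\sum\xi_t|\ge x)\le2\exp\{-x^2/(2v+2\beta x)\}$.

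## 6 Appendix B: Proofs

Write $\ell=\log n$. Throughout, $n$ is large, and every $o(1)$ is uniform in the parameters involved.

### 6.1 Construction of the two priors

Let $p$ be a real number with $\sqrt n\le p\le n^{3/5}$. Put

$$a=1-2\mu,\qquad w=\lceil\ell^3\rceil,\qquad r=\Big\lfloor\frac p{25w}\Big\rfloor,\qquad q=rw+1,\qquad\sigma^2=\frac r{n\ell^{12}},$$

$$T=\frac{5\sqrt\ell}{4\sigma},\qquad m=\Big\lfloor\frac T{2\ell^3}\Big\rfloor,\qquad \delta=\frac1{T\ell\sqrt m}.$$

Then $a\ge4/5$ and

$$\sigma\le n^{-1/5}\ell^{-7},\qquad n^{1/5}\ell^7\le T\le n^{1/3},\qquad m\delta\to0,\qquad m\delta^2\asymp\frac p{n\ell^{18}}.\tag{5}$$

*The coefficients.* Split $\{2,\dots,q\}$ into $r$ consecutive blocks of length $w$. Let $\mathcal V$ be the $r$-dimensional space of sequences $c$ supported on this set such that $(-1)^jc_j$ is constant on each block. Let $\Pi$ be the law $N(0,(\sigma^2/r)I)$ on $\mathcal V$, conditioned on the convex set

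$$\mathcal C=\big\{c:\ |c|\le1.1\sigma,\ \ \|c\|\le\sigma\ell^3,\ \ \max_j|c_j|\le n^{-1/2}\big\}.$$

The Gaussian probability of $\mathcal C$ tends to one. For the second constraint this follows from (T2), which gives $\|c\|\le C\sigma\sqrt{w\ell}$. The other two follow from Gaussian tail bounds. Note that $\|c\|\le n^{-1/5}$ on $\mathcal C$, and that (T1) applies to $\Pi$ with $\lambda=n\ell^{12}$.

For $J=20$ or $J=\infty$, define

$$A_c(z)=(1+az)\sum_{0\le i<J}c(z)^i.$$

On the unit disk the first factor has modulus in $[2\mu,2]$ and the second is $1+o(1)$, so (I) holds. Since $a_1=a$, so does (C). For $J=20$ the degree is at most $1+19q\le p$.

*The error density.* For $1\le k\le m$ let $\omega_k=T+2k\ell^2$, and let $\Omega=\{\pm\omega_k,\pm a\omega_k:1\le k\le m\}$. We have $\omega_k\le(1+1/\ell)T$ and $a\omega_k\le(1-\mu)T$. Hence distinct points of $\Omega\cup\{0\}$ are at least $\ell^2$ apart.

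For $\theta\in\{\pm1\}^m$, put $\theta_\omega=\theta_k$ when $\omega\in\{\pm\omega_k,\pm a\omega_k\}$, and set

$$\psi_\theta(x)=\delta\sum_{\omega\in\Omega}\theta_\omega e^{i\omega x},\qquad f_\theta=K(1+\psi_\theta)/Z_\theta,$$

where $Z_\theta$ is the normalizing constant. The function $\psi_\theta$ is real and even, $|\psi_\theta|\le4m\delta\to0$, and $Z_\theta=1+O(n^{-10})$. For uniformly random $\theta$, (T2) gives

$$\sup_x|\psi_\theta'(x)|\le4\delta\Big\|\sum_k\theta_k\omega_kz^k\Big\|\le C\delta T\sqrt{m\ell}=C\ell^{-1/2}$$

with probability tending to one. On this event $f_\theta$ satisfies (F).

The *null prior* is the law of $(A_c,K)$ with $c\sim\Pi$. The *alternative prior* is the law of $(A_c,f_\theta)$, with $\theta$ uniform and independent of $c$.

**Lemma 6.1.** *Let $\Delta=m\delta^2n^{-4\mu^2}/10$. There is a number $h_0$ such that, with probability tending to one, $h(0)\le h_0+\Delta/4$ under the null prior and $h(0)\ge h_0+3\Delta/4$ under the alternative prior.*

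*Proof.* Let $\nu^2=\sum_{j\ge2}a_j^2=|A_c-(1+az)|^2$. The sequence $(1+z)c$ is nonzero only at block boundaries, and $|(1+z)c|\le2|c|/\sqrt w=o(\mu\sigma)$. The powers $c^i$ with $i\ge2$ contribute $O(\|c\||c|)=o(\mu\sigma)$ to $\nu$. Since $1+az=(1+z)-2\mu z$, it follows that $\nu\le(2.2+o(1))\mu\sigma$. Therefore

$$\nu^2\omega_k^2/2\le4\mu^2\ell\qquad(1\le k\le m).\tag{6}$$

Under the null, $h(0)=H(c):=\{2\pi(1+a^2+\nu^2)\}^{-1/2}$. The map $c\mapsto A_c$ is Lipschitz on $\mathcal C$ in the Euclidean norm, with an absolute constant. Hence $H$ is $C\sigma$-Lipschitz. By (T1), its standard deviation is at most $C\sigma n^{-1/2}\le n^{-0.7}$, whereas $\Delta\ge n^{-0.55}$. Take $h_0=EH(c)$. It remains to show that $h(0)\ge H(c)+\Delta$ under the alternative.

The characteristic function of $f_\theta$ is

$$\phi(u)=Z_\theta^{-1}\Big(e^{-u^2/2}+\delta\sum_{\omega\in\Omega}\theta_\omega e^{-(u-\omega)^2/2}\Big).$$

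The difference $\phi(u)-e^{-u^2/2}$ is even and vanishes at zero, and its second derivative is $O(n^{-10})$ on $|u|\le T/2$. For $|u|\le2T$, telescoping therefore gives

$$\prod_{j\ge2}\phi(a_ju)=e^{-\nu^2u^2/2}+O(n^{-9}).$$

Also $\int|\phi|\le C$ and $\int_{|u|>2T}|\phi|=O(n^{-10})$. By Fourier inversion,

$$2\pi h(0)=\int\phi(u)\phi(au)e^{-\nu^2u^2/2}\,du+O(n^{-9}).$$

Expand this into terms indexed by $\omega,\omega'\in\Omega\cup\{0\}$. The coefficients have bounded absolute sum, and the corresponding integrals are

$$\int\exp\big\{-\tfrac12[(u-\omega)^2+(au-\omega')^2+\nu^2u^2]\big\}\,du\le Ce^{-(a\omega-\omega')^2/4}.$$

We have $|a\omega-\omega'|\ge\ell^2$ unless $(\omega,\omega')$ is $(0,0)$ or $\pm(\omega_k,a\omega_k)$. For $\omega=\pm a\omega_k$, this uses $a^2T\le a^2\omega_k\le a(1-\mu)T$.

The pair $(0,0)$ contributes $2\pi H(c)+O(n^{-10})$. Each of the $2m$ other exceptional pairs has coefficient $\delta^2/Z_\theta^2$. Its integral is at least $e^{-1}n^{-4\mu^2}$, by (6) and restriction to $\pm[\omega_k-1,\omega_k]$. Since $\pi e<10$, the claim follows. □

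### 6.2 Indistinguishability of the two mixtures

We first pass to a model with an explicit likelihood. Let $M=2n$. Let $\tilde Y_1,\dots,\tilde Y_q$ be iid standard normal and independent of the errors, and set

$$\tilde Y_t=\sum_jc_j\tilde Y_{t-j}+\varepsilon_t,\qquad q<t\le M.$$

Define the $M\times M$ matrix $\Gamma_c$ by $(\Gamma_cy)_t=\sum_jc_jy_{t-j}$ for $t>q$, and $(\Gamma_cy)_t=0$ for $t\le q$. It is strictly lower triangular, with operator norm at most $\|c\|$. Put $Q_c=I-\Gamma_c$.

**Lemma 6.2.** *Uniformly in $c\in\mathcal C$, and for $f=K$ or any $f=f_\theta$, the law of $(X_1,\dots,X_n)$ is within $o(1)$ in total variation of the law of $(\tilde Y_t+a\tilde Y_{t-1})_{n<t\le2n}$.*

*Proof.* Let $Y=\sum_{i<J}c(B)^i\varepsilon$, so that $X=(1+aB)Y$. By stationarity it suffices to compare $Y$ and $\tilde Y$ on $n\le t\le2n$.

On $1\le t\le M$ we have $Q_c(Y-\tilde Y)=v+v'$. Here $v$ is supported on $t\le q$, and $E|v|^2\le Cn$. The vector $v'$ has entries $-c(B)^J\varepsilon_t$ for $t>q$, and is zero if $J=\infty$. Thus $E|v'|^2\le Cn^{-7}$. For $i<20$, the vector $\Gamma_c^iv$ vanishes on $t\ge n$. Expanding $Q_c^{-1}=\sum_i\Gamma_c^i$ gives

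$$E\sum_{t=n}^{2n}(Y_t-\tilde Y_t)^2\le Cn^{-7}.$$

Condition on the starting values and on all errors before time $n$. Both blocks are then affine functions of $e=(\varepsilon_n,\dots,\varepsilon_{2n})$, with unit lower triangular linear parts. Apply to both the inverse of the map that produces the $\tilde Y$ block. This inverse is 2-Lipschitz. The results are $e$ and $e+\xi$, where $E|\xi|^2\le Cn^{-7}$ and $\xi_t$ is a function of the earlier coordinates of $e+\xi$.

Telescoping the conditional densities bounds the $L^1$ distance between these two laws by

$$\sum_tE\|f(\cdot-\xi_t)-f\|_1\le\|f'\|_1\sum_tE|\xi_t|\le CTn^{-3}.\qquad□$$

With Gaussian errors, $\tilde Y$ has density $g_c(y)=(2\pi)^{-M/2}e^{-|Q_cy|^2/2}$. Put

$$\bar g=\int g_c\,\Pi(dc),\qquad G=G_{c,c'}=\frac{g_cg_{c'}}{\bar g}\quad(c,c'\in\mathcal C).$$

Since $Q_c=I+o(1)$ in operator norm,

$$G(y)\le(2\pi)^{-M/2}e^{-|y|^2/4},\qquad\int G\ge e^{-o(M)}.\tag{7}$$

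The next lemma shows that $G$ averages out rapid oscillations almost as a Gaussian density does.

**Lemma 6.3.** *Let $v\in\mathbb R^M$ satisfy $|v|=1$ and $\|v\|\le2\ell^3$, and let $0<\tau_0\le\sqrt\ell$. Let $H:\mathbb R^M\to[0,e^{M/2}]$ extend to an entire function along each line in direction $v$, with $|H(y+i\tau v)|\le2H(y)$ for $|\tau|\le\tau_0$. Let $\chi$ be constant along these lines, with $|\chi|\le1$. Then for every real $\omega$,*

$$\Big|\int e^{i\omega\langle v,y\rangle}\chi HG\,dy\Big|\le4e^{\tau_0^2/2-\tau_0|\omega|}\int HG\,dy+e^{-M/3}.$$

*Proof.* We first show that, for $|y|\le6\sqrt M$ and $|\tau|\le\sqrt\ell$,

$$\bar g(y+i\tau v)\ne0,\qquad|G(y+i\tau v)|\le2e^{\tau^2/2}G(y).\tag{8}$$

Let $\xi(c)=\langle Q_cy,Q_cv\rangle$. The analytic continuation of $g_c$ satisfies

$$g_c(y+i\tau v)=g_c(y)\exp\{\tau^2|Q_cv|^2/2-i\tau\xi(c)\},$$

and $\tau^2|Q_cv|^2=\tau^2+o(1)$. Let $E_y$ denote expectation under the posterior law, which is proportional to $g_c(y)\Pi(dc)$. Then

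$$\bar g(y+i\tau v)=\bar g(y)\,e^{\tau^2/2}\big(E_ye^{-i\tau\xi}+o(1)\big).$$

The derivative of $\xi$ in a direction $u\in\mathcal V$ is

$$-\langle y,\Gamma_u^{\top}Q_cv\rangle-\langle Q_cy,\Gamma_uv\rangle.$$

We have $|\Gamma_uv|\le|u|\|v\|$. The vector $\Gamma_u^\top Q_cv$ is obtained by restricting the coefficients of $(1-c(z))v(z)$ to $(q,M]$ and correlating with $u$. By (T3), its length is at most $C\ell|u|\|v\|$. Thus $|\nabla\xi|\le C\sqrt n\,\ell^4$.

Because $g_c(y)$ is log-concave in $c$, (T1) applies to the posterior with $\lambda=n\ell^{12}$. It gives $\operatorname{Var}_y\xi\le C\ell^{-4}$. Hence

$$|E_ye^{-i\tau\xi}|\ge1-\tfrac12\tau^2\operatorname{Var}_y\xi=1-o(1),$$

which proves (8).

Now write $y=y'+xv$ with $y'\perp v$. By (7), the region where $|y'|$ or $|x|$ exceeds $4\sqrt M$ contributes at most $e^{M/2}2^Me^{-2M}$ to the integral. On the remaining region, use Cauchy's theorem to move the $x$-segment to height $\tau_0\operatorname{sgn}\omega$. By (8), the shifted segment contributes at most $4e^{\tau_0^2/2-\tau_0|\omega|}\int HG$. By (7) and (8), the vertical sides contribute at most $8\tau_0e^{\tau_0^2/2}e^{M/2}2^{M/2}e^{-4M}$. The two error terms sum to less than $e^{-M/3}$. □

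**Lemma 6.4.** *The mixture laws of $\tilde Y$ under the two priors are within $o(1)$ in total variation.*

*Proof.* The null mixture has density $\bar g$. Since $Z_\theta^{M-q}=1+o(1)$, the alternative mixture density is within $o(1)$ in $L^1$ of

$$\bar g_1(y)=E_{c,\theta}\Big[g_c(y)\prod_{t>q}\{1+\psi_\theta((Q_cy)_t)\}\Big].$$

In particular $\int\bar g_1=1+o(1)$. By the Cauchy–Schwarz inequality it suffices to prove

$$\int\bar g_1^2/\bar g\le1+o(1).\tag{9}$$

Take independent copies $(c,\theta)$ and $(c',\theta')$. Put $d=c-c'$, $e=Q_cy$, $e'=Q_{c'}y$ and $D=e-e'=-\Gamma_dy$. For $t>q$ define

$$W_t=\{1+\psi_\theta(e_t)\}\{1+\psi_{\theta'}(e_t')\},\qquad V_t=1+\delta^2\sum_{\omega\in\Omega}\theta_\omega\theta'_\omega e^{i\omega D_t}.$$

Both are real and uniformly $1+o(1)$. For $q\le t\le M$ let

$$I_t=\int G\prod_{q<j\le t}W_j\prod_{j>t}V_j\,dy.$$

The left side of (9) equals $EI_M$.

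*Step 1: replacing each $W_t$ by $V_t$.* Let $H_t=\prod_{q<j<t}W_j\prod_{j>t}V_j$. Then $H_t\le e^{M/2}$, and

$$I_t-I_{t-1}=\int(W_t-V_t)H_tG\,dy.$$

Expand $W_t$ into exponentials $e^{i\omega e_t+i\omega'e_t'}$, with $\omega,\omega'\in\Omega\cup\{0\}$. The terms with $\omega+\omega'=0$ add up to $V_t$. Each other exponential has the form $e^{i(\omega+\omega')y_t}\chi$, where $|\omega+\omega'|\ge\ell^2$, $|\chi|=1$, and $\chi$ does not depend on $y_t$. The coefficients have absolute sum at most 2.

We check the condition of Lemma 6.3 for $H_t$ in the $t$-th coordinate direction, with $\tau_0=1$. The factors $W_j$ with $j<t$ do not involve $y_t$. Replacing $y_t$ by $y_t+i\tau$ changes $D_j$ by $-i\tau d_{j-t}$. As $T\max_i|d_i|\to0$, it changes $V_j$ by at most $Cm\delta^2T|d_{j-t}|$. These changes sum to at most

$$Cm\delta^2T\,qn^{-1/2}\le Cn^{1/10}/T=o(1).$$

The condition therefore holds. Since $\int H_tG\le2I_{t-1}$, Lemma 6.3 gives

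$$I_t\le(1+Ce^{-\ell^2})I_{t-1}+2e^{-M/3}.$$

Iterating, $I_M\le(1+o(1))I_q+o(1)$. It remains to show that $EI_q\le1+o(1)$.

*Step 2: pairs with $|d|\ge\sigma$.* Let

$$S_k=\sum_{t>q}(\cos\omega_kD_t+\cos a\omega_kD_t).$$

Use $1+x\le e^x$, average over the independent signs $\theta_k\theta_k'$, and apply Jensen's inequality. This gives

$$E_{\theta,\theta'}\prod_{t>q}V_t\le\prod_{k=1}^m\cosh(2\delta^2S_k)\le\frac1m\sum_{k=1}^m\exp(2m\delta^4S_k^2).\tag{10}$$

Fix $c,c'$, and give $y$ the density $G/\int G$.

For each $t>q$ we can write $D_t=|d|\langle v,y\rangle$, where $|v|=1$ and $\|v\|=\|d\|/|d|\le2\ell^3$. For $\omega\in\Omega$ we have $|\omega||d|\ge aT\sigma\ge\sqrt\ell$. Lemma 6.3 with $H=\chi=1$ and $\tau_0=\sqrt\ell$, together with (7), gives $|E\cos\omega D_t|\le5n^{-1/2}$. Thus $|ES_k|\le C\sqrt n$.

Next, let $c''$ be drawn from the posterior law given $y$. Direct differentiation gives

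$$-\nabla^2\log G=Q_c^\top Q_c+Q_{c'}^\top Q_{c'}-E_y[Q_{c''}^\top Q_{c''}]+\operatorname{Cov}_y(Q_{c''}^\top Q_{c''}y)\succeq\tfrac12I.$$

Also $|\nabla S_k|\le CT\|d\|\sqrt n\le C\ell^{7/2}\sqrt n$. By (T1),

$$P(|S_k-ES_k|\ge x)\le2\exp\{-x^2/(Cn\ell^7)\}.$$

By (5), $m\delta^4\,n\ell^7\le Cn\ell^6T^{-5}\to0$. This is where $p\le n^{3/5}$ is essential. The expectation of the right side of (10) is therefore $1+o(1)$, and so

$$E_{\theta,\theta'}I_q\le(1+o(1))\int G.$$

Since $E_{c,c'}\int G=\int\bar g=1$, these pairs contribute at most $1+o(1)$ to $EI_q$.

*Step 3: pairs with $|d|<\sigma$.* Before conditioning on $\mathcal C$, the law of $|d|^2$ is that of $2\sigma^2\chi_r^2/r$. These pairs therefore have prior probability at most $2P(\chi_r^2\le r/2)\le2e^{-r/16}$.

Jensen's inequality gives $1/\bar g\le\int g_{c''}^{-1}\,\Pi(dc'')$. Moreover,

$$\int\frac{g_cg_{c'}}{g_{c''}}\,dy=\det(I+F)^{-1/2},\qquad I+F=Q_c^\top Q_c+Q_{c'}^\top Q_{c'}-Q_{c''}^\top Q_{c''}.$$

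Each $\Gamma_c$ has trace zero and $\|\Gamma_c\|_F^2\le M|c|^2$. Hence $|\operatorname{tr}F|+\|F\|_F^2\le Cn\sigma^2$. The operator norm of $F$ is $o(1)$, so $\log\det(I+F)\ge\operatorname{tr}F-\|F\|_F^2$. Consequently

$$I_q\le e^{4m\delta^2M}\int G\le e^{Cn\sigma^2}=e^{o(r)}.$$

These pairs contribute $o(1)$ to $EI_q$, which proves (9). □

### 6.3 Proof of Theorem 2.1

*Proof.* The classes increase with $p$, so we may replace $p$ by $\min(p,n^{3/5})$. Use the two priors with $J=20$. Each gives probability $1-o(1)$ to $\mathcal M(p,\mu)$. By Lemmas 6.2 and 6.4, any test between them based on $X_1,\dots,X_n$ has error probabilities summing to at least $1-o(1)$.

Suppose an estimator satisfied $P(|\hat h(0)-h(0)|\ge\Delta/4)<1/3$ throughout the class. By Lemma 6.1, the test that rejects when $\hat h(0)>h_0+\Delta/2$ would have error probabilities summing to at most $2/3+o(1)$. This is a contradiction. By (5), $\Delta/4\ge n^{-4\mu^2}\ell^{-19}p/n$, which proves the first assertion.

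For the second, take $A=1+az$, with Gaussian errors of variance $1$ or $1+n^{-1/2}/5$. The data are a function of $n+1$ errors, so the Kullback–Leibler divergence is at most $0.01+o(1)$. By Pinsker's inequality the total variation distance is below $0.1$. The two values of $h(0)$ differ by more than $n^{-1/2}/50$, and the same testing argument applies. □

### 6.4 Proof of Theorem 2.2

The notation of Sections 6.1–6.2 is not used here. Write $x\lesssim y$ for $x\le C\mu^{-C}y$, where $C$ depends only on $L$ and $\eta$. By (3), a quantity that is $\lesssim n^{-\gamma}$ for some $\gamma>0$ tends to zero. Put $\epsilon_n=n^{-1/2}+p/n$. From (4) and the Cauchy–Schwarz inequality,

$$\int(1+u^2)|\phi(u)\phi(\alpha u)|\,du\lesssim1\qquad\text{whenever }|\alpha|+|\alpha|^{-1}\lesssim1.\tag{11}$$

Taking $\alpha=a_*$ shows that $\|K_b*h-h\|_\infty\lesssim b^2$.

**Lemma 6.5.** *Let $W_t=P(B)\varepsilon_t$, where $P$ is a polynomial with $\|P\|\lesssim1$. For any complex-valued $g$ with bounded second derivative,*

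$$\operatorname{Var}\Big(\frac1k\sum_{t=1}^kg(W_t)\Big)\lesssim\frac{E|g'(W_0)|^2+\|g''\|_\infty^2}k.$$

*Proof.* Regard $F=\sum_tg(W_t)$ as a function of the errors. Then $|\nabla F|^2\le\|P\|^2\sum_t|g'(W_t)|^2$. Also

$$|\partial_v^2F|\le m_v:=\|g''\|_\infty\sum_{t=1}^kP_{t-v}^2,\qquad\sum_vm_v^2\le k|P|^4\|g''\|_\infty^2.$$

Let $F_v$ and $F_v'$ be the values of $F$ and $\partial_vF$ with $\varepsilon_v$ set to zero. Then $|F-F_v|\le|\varepsilon_vF_v'|+m_v\varepsilon_v^2$ and $|F_v'|\le|\partial_vF|+m_v|\varepsilon_v|$. Since $F_v'$ is independent of $\varepsilon_v$, we get $E|F-F_v|^2\le C(E|\partial_vF|^2+m_v^2)$. Now apply (T4). □

**Lemma 6.6.** *Let $p\le n^{3/5}$ and $D=\hat RA-1$. There is an event $\mathcal E$, determined by $\hat S$ and of probability at least $1-\eta/2$, on which*

$$|\hat A-A|^2+|D|^2\lesssim p/n,\qquad\|D\|\le4.$$

*Moreover, for every deterministic complex vector $v$,*

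$$E\Big[1_{\mathcal E}\Big|\sum_j(\hat a_j-a_j)v_j\Big|\Big]\lesssim\epsilon_n|v|.\tag{12}$$

*Proof.* We have $E\hat S=S:=s^2|A(e^{i\lambda})|^2$. For any weights $\gamma_k$, the statistic $n'^{-1}\sum_t\sum_{|k|\le p}\gamma_kX_tX_{t+k}$ is a quadratic form $\varepsilon^\top H\varepsilon$ with $\|H\|_F^2\le\|A\|^4|\gamma|^2/n'$. Its variance is at most $C\|H\|_F^2$. Hence, for deterministic $g\in L^2$,

$$E\Big|\int(\hat S-S)g\,d\lambda\Big|^2\lesssim\|g\|_2^2/n.\tag{13}$$

Now take $\gamma_k=\cos k\lambda$, and split $\hat S-S$ into its off-diagonal part $S_1$ and its diagonal part $S_2$. Two applications of the first inequality in (T5) give $ES_1(\lambda)^4\le C\|H\|_F^4\lesssim(p/n)^2$. The diagonal part is $S_2=\sum_vH_{vv}(\lambda)(\varepsilon_v^2-s^2)$, where

$$H_{vv}(\lambda)=\frac1{n'}\operatorname{Re}\Big[A(e^{i\lambda})\sum_{t=p+1}^{p+n'}a_{t-v}e^{-i(t-v)\lambda}\Big].$$

Thus $\|H_{vv}\|_2\lesssim1/n$, and at most $n$ of these terms are nonzero. It follows that $E\|S_2\|_\infty^2\le(2p+1)E\|S_2\|_2^2\lesssim p/n$.

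By Markov's inequality we may choose $\mathcal E$ so that $\|\hat S-S\|_4^2\lesssim p/n$ on it. Put $\zeta=(\hat S-S)/S$. On $\mathcal E$, (T3) gives $\|\zeta\|_\infty\lesssim p^{3/4}n^{-1/2}\le n^{-1/20}$, so $\hat S>0$.

The function $w=\log(\hat A/A)$ is analytic on the disk and vanishes at zero. On the circle, $2\operatorname{Re}w$ equals $\log(1+\zeta)$ minus its mean. Therefore

$$w=P_+\log(1+\zeta),\qquad\|\operatorname{Re}w\|_\infty=o(1),\qquad\|w\|_4^2\lesssim p/n.$$

In particular $|e^{\pm w}|\le2$, $\ |e^{\pm w}-1|\le2|w|$ and $|e^w-1-w|\le|w|^2$. This gives $|\hat A-A|^2\lesssim p/n$, and also

$$\|\hat A-A-AP_+\zeta\|_2\lesssim\|w\|_4^2+\|\zeta\|_4^2\lesssim p/n.$$

Pairing the coefficients of $AP_+\zeta$ with $v$ gives a functional of the form in (13), with $\|g\|_2\lesssim|v|$. This proves (12).

Finally, $\mu/2\le|\hat A|\le2/\mu$ on the disk. By (T3), $|\hat A|\ge\mu/4$ for $|z|\le1+\mu^2/(30p)$. Cauchy's estimates then give $\|\hat R-1/\hat A\|\le n^{-2}$. Hence $\|D-(e^{-w}-1)\|\le1/n$, and the bounds on $D$ follow. □

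*Proof of (a).* Let $\hat\phi$ be the characteristic function of $\hat f_n$. The marginal density $\hat h_n$ of the bootstrap series has characteristic function $\prod_{j=0}^p\hat\phi(\hat a_ju)$. We bound supremum norms by $L^1$ norms of Fourier transforms, and treat three sources of error in turn.

*Error from estimating $f$.* Condition on $\hat S$, and assume that $\mathcal E$ occurs. Since $n'\ge3p$, the errors entering the residuals are independent of $\hat S$. We have $U_t=\varepsilon_t+W_t$, where $W_t=D(B)\varepsilon_t$ involves only errors before time $t$.

Let $\tilde\phi$ be the empirical characteristic function of the $U_t$. Write

$$e^{iuU_t}-\phi(u)=(e^{iu\varepsilon_t}-\phi(u))e^{iuW_t}+\phi(u)(e^{iuW_t}-1).$$

The first terms are bounded martingale differences. The average of $e^{iuW_t}-1$ is bounded by 2. Its mean has modulus $\lesssim u^2p/n$, and by Lemma 6.5 its standard deviation is $\lesssim n^{-1/2}(|u|+u^2)$. Also $E\bar U^2\lesssim1/n$, and

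$$\hat\phi(u)=e^{-u^2/(2\sqrt n)}e^{-iu\bar U}\tilde\phi(u).$$

Using $|u\phi(u)|\le C$, we obtain

$$\big(E|\hat\phi(u)-\phi(u)|^2\big)^{1/2}\lesssim\beta(u):=n^{-1/2}e^{-u^2/(2\sqrt n)}+\min(1,\epsilon_nu^2)|\phi(u)|.\tag{14}$$

We also have, for all $u$,

$$E|\hat\phi(u)-\phi(u)|\lesssim\epsilon_nu^2.\tag{15}$$

For $|u|\ge1$ this follows from (14). For $|u|\le1$, apply Lemma 6.5 to $U_t$ with $g(x)=e^{iux}-1-iux$. Together with the bound on the mean above, it gives $E|\tilde\phi-\phi-iu\bar U|\lesssim\epsilon_nu^2$. Then (15) follows from

$$|\tilde\phi-e^{iu\bar U}\phi|\le|\tilde\phi-\phi-iu\bar U|+|u\bar U||1-\phi|+u^2\bar U^2/2.$$

Put $\alpha=\hat a_{j_*}$, so that $|\alpha-a_*|\le\mu/2$. By telescoping, $|\prod_j\hat\phi(\hat a_ju)-\prod_j\phi(\hat a_ju)|$ is at most

$$|\hat\phi(u)\hat\phi(\alpha u)-\phi(u)\phi(\alpha u)|+|\phi(u)\phi(\alpha u)|\sum_{j\ne0,j_*}|\hat\phi-\phi|(\hat a_ju).$$

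By (14), the first term has expectation

$$\lesssim\beta(u)|\phi(\alpha u)|+|\phi(u)|\beta(\alpha u)+\beta(u)\beta(\alpha u).$$

The integral of this is $\lesssim\epsilon_n$, by (4), (11) and $\int\beta^2\le C\epsilon_n$. By (15) and (11), the second term also has expected integral $\lesssim\epsilon_n$.

*Error from estimating $A$.* Let $\Psi_u(A)=\prod_{j\ne0,j_*}\phi(a_ju)=Ee^{iuV}$, where $V=\sum_{j\ne0,j_*}a_j\varepsilon_j$. Then $|\prod_j\phi(\hat a_ju)-\prod_j\phi(a_ju)|$ is at most

$$|\phi(u)||\phi(\alpha u)-\phi(a_*u)|+|\phi(u)\phi(a_*u)||\Psi_u(\hat A)-\Psi_u(A)|.\tag{16}$$

By (4), the first term has integral $\lesssim|\alpha-a_*|$. For the second, Taylor's formula gives

$$\Psi_u(\hat A)-\Psi_u(A)=iu\sum_{j\ne0,j_*}(\hat a_j-a_j)v_j(u)+O(u^2|\hat A-A|^2),$$

where $v_j(u)=E\varepsilon_je^{iuV}$. Bessel's inequality gives $|v(u)|\le s$. By (11) and (12), the integral of (16) has expectation $\lesssim\epsilon_n$ on $\mathcal E$. Combining the two errors,

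$$E\big[1_{\mathcal E}\|\hat h_n-h\|_\infty\big]\lesssim\epsilon_n.$$

*Error from resampling.* The bootstrap series is $p$-dependent, so its empirical characteristic function has conditional variance at most $(2p+1)/N$. Hence

$$E^*\|\hat h_n^*-K_{d_N}*\hat h_n\|_\infty\le Cd_N^{-1}\sqrt{p/N}\le C\sqrt p\,n^{-3/4}\le C\epsilon_n.$$

Also $\|K_{d_N}*\hat h_n-h\|_\infty\lesssim\|\hat h_n-h\|_\infty+d_N^2$, and $d_N^2\le1/n$. Markov's inequality completes the proof. □

*Proof of (b).* We use the martingale decomposition of Wu & Mielniczuk (2002). Put $Z_t=X_t-\varepsilon_t$. Then $\tilde h_n-K_b*h=\Lambda_1+\Lambda_2$, where

$$\Lambda_1(x)=\frac1n\sum_t\{K_b(x-X_t)-(K_b*f)(x-Z_t)\},$$

$$\Lambda_2(x)=\frac1n\sum_t(K_b*f)(x-Z_t)-(K_b*h)(x).$$

The summands of $\Lambda_1$ are martingale differences. Their size and their conditional variances are at most $C/b$. By (T5), with probability tending to one, $|\Lambda_1|\le C\sqrt{\ell/(nb)}=Cb^2$ on a grid of mesh $1/n$ in $[-n,n]$. Since $\Lambda_1$ is $Cb^{-2}$-Lipschitz, the bound extends to this interval. By Chebyshev's inequality, all $|X_t|$ and $|Z_t|$ are at most $n/2$ with probability tending to one. On that event $|\Lambda_1|\le C/n$ outside $[-n,n]$, because $|x|f(x)$ is bounded.

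For $\Lambda_2$, put $Z_t^\circ=Z_t-a_*\varepsilon_{t-j_*}$ and write

$$e^{iuZ_t}=\xi_t+\phi(a_*u)e^{iuZ_t^\circ},\qquad\xi_t=\big(e^{iua_*\varepsilon_{t-j_*}}-\phi(a_*u)\big)e^{iuZ_t^\circ}.$$

The $\xi_t$ are bounded and centered. For $k\ne0$, $E\xi_t\bar\xi_{t+k}$ factors over the independent errors. Let $a_j'$ denote the coefficients of $A-1$, extended by zero. The factors belonging to $\varepsilon_{t-j_*}$ and $\varepsilon_{t+k-j_*}$ have moduli at most $C|ua'_{j_*+k}|$ and $C|ua'_{j_*-k}|$. All other factors have modulus at most one. These covariances therefore have absolute sum $\lesssim u^2$.

Applying Lemma 6.5 to $Z_t^\circ$, we find that $n^{-1}\sum_te^{iuZ_t}$ has standard deviation $\lesssim n^{-1/2}(1+|u|+u^2|\phi(a_*u)|)$. By (4), (11) and the Cauchy–Schwarz inequality,

$$E\|\Lambda_2\|_\infty\lesssim n^{-1/2}\int e^{-b^2u^2/2}|\phi(u)|\big(1+|u|+u^2|\phi(a_*u)|\big)\,du\lesssim(nb)^{-1/2}\le b^2.$$

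The bias is also $\lesssim b^2$, which proves (b). □

### 6.5 Proof of Theorem 3.1

*Proof.* Use Sections 6.1–6.2 with $J=\infty$ and $p=\min(n^{1/(2\alpha)},n^{3/5})$. Then $1/A_c=(1-c(z))/(1+az)$, so the process is ARMA. Since $\max_j|c_j|\le n^{-1/2}$,

$$|\varrho_j|\le a^j+\frac{a^{(j-q)_+}}{2\mu\sqrt n}.$$

We have $j\le q\{1+(j-q)_+\}$ and $q^\alpha\le\sqrt n$. Hence

$$j^\alpha|\varrho_j|\le C_0:=\Big(1+\frac1{2\mu}\Big)\sup_{k\ge0}(1+k)^\alpha a^k.$$

Both priors therefore give probability $1-o(1)$ to $\mathcal L$. The testing argument of Section 6.3 yields the threshold $n^{-4\mu^2}\ell^{-19}p/n$, which is the one stated. □

## 7 References

P. Bickel, Y. Ritov, 1988. Estimating integrated squared density derivatives: sharp best order of convergence estimates, *Sankhyā A* **50**, pp. 381–393.

L. Birgé, P. Massart, 1995. Estimation of integral functionals of a density, *Annals of Statistics* **23**, pp. 11–29.

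H. Brascamp, E. Lieb, 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Functional Analysis* **22**, pp. 366–389.

J. Bruna, O. Regev, M. Song, Y. Tang, 2021. Continuous LWE, *Proc. 53rd ACM Symposium on Theory of Computing*, pp. 694–707.

C. Chang, D. Politis, 2011. Bootstrap with larger resample size for root-n consistent density estimation with time series data, *Stat. & Probability Letters* **81**, pp. 652–661.

D. Freedman, 1975. On tail probabilities for martingales, *Annals of Probability* **3**, pp. 100–118.

J.-P. Kahane, 1985. Some Random Series of Functions, 2nd ed., Cambridge University Press, Cambridge.

V. Koltchinskii, M. Zhilova, 2021. Efficient estimation of smooth functionals in Gaussian shift models, *Ann. Inst. Henri Poincaré Probab. Stat.* **57**, pp. 351–386.

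M. Ledoux, 2001. The Concentration of Measure Phenomenon, American Mathematical Society, Providence.

E. Mammen, 1996. Empirical process of residuals for high-dimensional linear models, *Annals of Statistics* **24**, pp. 307–335.

S. Portnoy, 1986. Asymptotic behavior of the empiric distribution of M-estimated residuals from a regression model with many parameters, *Annals of Statistics* **14**, pp. 1152–1170.

A. Saavedra, R. Cao, 1999. Rate of convergence of a convolution-type estimator of the marginal density of a MA(1) process, *Stochastic Processes and their Applications* **80**, pp. 129–155.

A. Schick, W. Wefelmeyer, 2007. Uniformly root-n consistent density estimators for weakly dependent invertible linear processes, *Annals of Statistics* **35**, pp. 815–843.

L. Truquet, 2019. Root-n consistent estimation of the marginal density in semiparametric autoregressive time series models, *Bernoulli* **25**, pp. 2107–2136.

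W. Wu, J. Mielniczuk, 2002. Kernel density estimation for linear processes, *Annals of Statistics* **30**, pp. 1441–1459.

A. Zygmund, 2002. Trigonometric Series, 3rd ed., Cambridge University Press, Cambridge.
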